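# Global and Quadratic Convergence of a Newton Method for Time-Optimal Control of Linear Autonomous ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-optimal control of $\dot x=Ax+Bu$ with constant matrices and box constraints is studied, with or without $L^2$ regularization. A damped semi-smooth Newton method is combined with Gauss–Newton steps for a finite system of equations that records the multiplicities of the zeros of the switching functions. It is assumed only that the target is reachable and differs from the initial state. In exact arithmetic the method converges from every initialization to a global solution, and the convergence is eventually quadratic. The proof rests on the fact that, by time invariance, the Jacobian of the system for fixed final time is injective at the solution, however degenerate the switching structure.

## 1 Introduction

The subject of this paper is the fast computation of time-optimal controls for linear autonomous systems with several inputs. Ito and Kunisch [IK] add the term $\frac\varepsilon2\int|u|^2$ to the final time and solve the resulting optimality system by a semi-smooth Newton method. Their main result, [IK, Theorem 3.2], gives local superlinear convergence for fixed $\varepsilon>0$ under four hypotheses:

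- (H1) The system is controllable from a single input.
- (H2) The constraint on that input is inactive somewhere.
- (H3) No switching function lies at a kink of the control law at the final time.
- (H4) A Schur complement is bounded away from zero on a neighborhood of the solution.

We show that, for a modified method, all four hypotheses can be dropped and the conclusion strengthened. The convergence is global, the limit is a global minimizer, and the rate is eventually quadratic. Moreover $\varepsilon=0$ is allowed, so that the time-optimal problem itself is solved. We assume only that the target is reachable and differs from the initial state. Some modification is necessary, because the system solved in [IK] may then have no solution.

In section 2 damped semi-smooth Newton steps are used to produce approximate solutions, and their limits are described. In section 3 an overdetermined analytic system is attached to each limit. Theorem 3.1 shows that its Jacobian for fixed final time is always injective. For $\varepsilon=0$ and the origin as target, the full Jacobian is injective as well. In the remaining cases a deflation in the final time alone suffices. Section 4 contains the algorithm and the main result, Theorem 4.1. Section 5 gives examples.

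The analysis is carried out in continuous time and exact arithmetic. The constants depend on the data, and the number of iterations before the quadratic phase is not estimated. No numerical experiments are reported.

Earlier methods fall roughly into two groups. Geometric methods, going back to Neustadt [Ne], separate the target from the reachable sets. They are surveyed and extended in [BM], where global convergence is proved under normality. For parabolic systems, [BK] applies Newton's method to the distance from the reachable set. There the derivative is nonzero if qualified optimality conditions hold.

The second group works with the optimality system or the switching times. The regularization approach is carried over to the wave equation in [KW], with local superlinear convergence. Second order conditions for switching times are given in [MO]. In [ABM] an overdetermined shooting system is solved by the Gauss–Newton method, which converges quadratically if the structure is known and a coercivity condition holds. Newton's method for unregularized elliptic problems is analyzed in [WW], provided that the gradient of the switching function does not vanish on its zero set. For multiple zeros, stability estimates of Hölder type are available [DV]. We know of no earlier method for the present problem with a superlinear rate proved for all reachable targets.

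Several ingredients are borrowed. Globalizing the semi-smooth Newton method through the dual function is the idea of [Wa]. The chain of multipliers in section 2 is a form of facial reduction [BW]. Prescribing multiplicities to obtain a regular Gauss–Newton problem is done for polynomial roots in [Ze]. Deflation with numerical rank decisions is developed in [LVZ, GY], and for corank one in [LZ]. General deflation enlarges a system repeatedly. The new point here is Theorem 3.1, by which one explicit system removes every degeneracy except possibly that in the final time.

## 2 The problem and its regularized extremals

For $\varepsilon\ge0$ we study

$$
(P_\varepsilon)\qquad
\begin{cases}
\min\ J(\tau,u)=\tau+\frac\varepsilon2\int_0^\tau|u|^2\,dt\quad\text{subject to}\\
\dot x=Ax+Bu,\quad |u(t)|_{\ell^\infty}\le1,\quad x(0)=x_0,\quad x(\tau)=x_1,
\end{cases}
$$

where $A\in\mathbb R^{n\times n}$ and $B=(b_1,\dots,b_m)\in\mathbb R^{n\times m}$. Measurable controls satisfying the bound are called admissible. They are extended by zero beyond $\tau$. Throughout we assume:

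(A) $x_1\ne x_0$, and some admissible control steers $x_0$ to $x_1$ in finite time.

By weak compactness $(P_\varepsilon)$ has a solution. Its value is denoted by $J^*$. "Solution" always means global solution.

With $g_i(t)=e^{-tA}b_i$, the terminal condition reads

$$
E(\tau,u):=x_0-e^{-\tau A}x_1+\sum_{i=1}^m\int_0^\tau g_iu_i\,dt=0 .
$$

For bounded final times and admissible controls,

$$
|E(\tau,u)-E(\tau',u')|+|J(\tau,u)-J(\tau',u')|\le C\big(|\tau-\tau'|+|u-u'|_{L^1}\big).\tag{2.1}
$$

Let $V_i=\operatorname{span}\{b_i,Ab_i,\dots,A^{n-1}b_i\}$. This space is $A$-invariant and contains $g_i(t)$. The analytic function $q^Tg_i$ vanishes on an interval if and only if $q\perp V_i$. The orthogonal projector onto a subspace $V$ is written $\pi_V$.

Let $\sigma_1(s)=\max(-1,\min(1,s))$. For $q\in\mathbb R^n$ define the regularized extremal

$$
u^q_i(t)=-\sigma_1(q^Tg_i(t)),\qquad 0\le t\le\tau .
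$$

For $\varepsilon>0$ this is the control law of [IK] with adjoint $p(t)=\varepsilon e^{-tA^T}q$.

**Definition 2.1.** A sequence $(\tau_k,q_k)$ in $(0,\infty)\times\mathbb R^n$ is *approximating* if $e_k=|E(\tau_k,u^{q_k})|$ and $J_k=J(\tau_k,u^{q_k})$ satisfy $e_k\to0$ and $\limsup J_k\le J^*$.

To construct such a sequence, fix $\gamma\in(0,1]$ and $\tau>0$. Put $\Phi(s)=\int_0^s\sigma_1$ and

$$
\Psi(q)=\sum_i\int_0^\tau\Phi(q^Tg_i)\,dt-q^T(x_0-e^{-\tau A}x_1)+\frac\gamma2|q|^2 .
$$

Then $\nabla\Psi(q)=\gamma q-E(\tau,u^q)$. The semi-smooth Newton direction is

$$
\delta q=-H^{-1}\nabla\Psi(q),\qquad H=\gamma I+\sum_i\int_{\{t\in(0,\tau):\,|q^Tg_i|<1\}}g_ig_i^T\,dt .\tag{2.2}
$$

A *damped step* replaces $q$ by $q+\lambda\,\delta q$, with the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that $\Psi(q+\lambda\delta q)\le\Psi(q)+\frac\lambda4\nabla\Psi(q)^T\delta q$.

A *stage* with parameter $\gamma$ visits $\tau=\gamma,2\gamma,\dots$ in turn. At each of these points it takes damped steps from an arbitrary initial vector until $|\nabla\Psi(q)|\le\gamma$, and records

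$$
\Theta=J(\tau,u^q)+\gamma^{-1/4}|E(\tau,u^q)| .
$$

It ends when the next $\tau$ exceeds the smallest recorded $\Theta$, and returns the pair $(\tau,q)$ with that value.

**Proposition 2.1.** *Every stage ends after finitely many steps. The outputs of the stages with $\gamma_k=2^{-k}$ form an approximating sequence.*

*Proof.* Let $\Lambda=\gamma+\sum_i\int_0^\tau|g_i|^2$. Then $\gamma I\le H\le\Lambda I$, and $\nabla\Psi$ has Lipschitz constant $\Lambda$. Hence every $\lambda\le\gamma/\Lambda$ passes the test, and each step lowers $\Psi$ by at least $\gamma|\nabla\Psi|^2/(8\Lambda^2)$. Since $\Psi$ is bounded below, each $\tau$ needs finitely many steps. No $\tau$ beyond the first recorded $\Theta$ is visited, so the stage is finite.

The control $u^q$ minimizes $\frac12|u|_{L^2}^2+q^TE(\tau,u)$ over the admissible controls. We insert

$$
2q^TE=\gamma|q|^2+\gamma^{-1}\big(|E|^2-|E-\gamma q|^2\big).
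$$

If $|\nabla\Psi(q)|\le\gamma$, this gives, for every admissible $u$,

$$
|u^q|_{L^2}^2+\gamma^{-1}|E(\tau,u^q)|^2\le|u|_{L^2}^2+\gamma^{-1}|E(\tau,u)|^2+\gamma .\tag{2.3}
$$

Let $(\tau^*,u^*)$ solve $(P_\varepsilon)$, and let $\tau$ be the grid point in $[\tau^*,\tau^*+\gamma)$. By (2.1), $|E(\tau,u^*)|\le C\gamma$. If this $\tau$ is visited, (2.3) yields $\Theta\le J^*+C'\gamma^{1/4}$ there. If it is not, the smallest $\Theta$ is below $\tau\le J^*+\gamma$. In both cases $J_k+\gamma_k^{-1/4}e_k\le J^*+o(1)$. $\square$

**Remark 2.1.** Section 4 uses the stages only through Proposition 2.1, so cheaper procedures may be substituted. Suppose that $\varepsilon=0$ and $x_1=0$. Then the target is reachable at every $\tau\ge\tau^*$, and for these $\tau$ inequality (2.3) gives $|E(\tau,u^q)|^2\le\gamma(m\tau+\gamma)$. Doubling and bisection on this test find a $\tau\le\tau^*+\gamma$ that passes it, after $O(\log(1/\gamma))$ trials.

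The vectors $q_k$ may be unbounded, with different growth rates in different directions.

**Proposition 2.2.** *Every approximating sequence has a subsequence along which $\tau_k\to\bar\tau>0$ and the following holds. There are sets $\{1,\dots,m\}=I_0\supsetneq\dots\supsetneq I_L$, $L\ge0$, such that, with $K_\ell=\sum_{i\in I_\ell}V_i$,*

$$
|\pi_{K_{\ell-1}}q_k|\to\infty,\qquad
\frac{\pi_{K_{\ell-1}}q_k}{|\pi_{K_{\ell-1}}q_k|}\to\bar q_\ell,\qquad
I_\ell=\{i\in I_{\ell-1}:\bar q_\ell\perp V_i\}
$$

*for $1\le\ell\le L$, and $\pi_{K_L}q_k\to\hat w$. Moreover $u^{q_k}\to\bar u$ in $L^1$, where on $(0,\bar\tau)$*

$$
\bar u_i=-\operatorname{sign}(\bar q_\ell^Tg_i)\quad(i\in I_{\ell-1}\setminus I_\ell),\qquad
\bar u_i=-\sigma_1(\hat w^Tg_i)\quad(i\in I_L).
$$

*The pair $(\bar\tau,\bar u)$ solves $(P_\varepsilon)$, and $J_k\to J^*$.*

*Proof.* Since $\tau_k\le J_k$, we may assume that $\tau_k$ converges. Suppose $I_{\ell-1}$ has been constructed. If $\pi_{K_{\ell-1}}q_k$ is bounded, extract a convergent subsequence and put $L=\ell-1$. Otherwise extract a subsequence as in the statement. The unit vector $\bar q_\ell$ lies in $K_{\ell-1}$, so $I_\ell\neq I_{\ell-1}$, and the construction ends.

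For $i\in I_{\ell-1}\setminus I_\ell$ we have $q_k^Tg_i=|\pi_{K_{\ell-1}}q_k|\,(\bar q_\ell^Tg_i+o(1))$, and the zeros of $\bar q_\ell^Tg_i$ are isolated. For $i\in I_L$ we have $q_k^Tg_i\to\hat w^Tg_i$. Thus $u^{q_k}\to\bar u$ almost everywhere, and hence in $L^1$. By (2.1), $E(\bar\tau,\bar u)=0$ and $J(\bar\tau,\bar u)=\lim J_k\le J^*$. Finally $\bar\tau>0$ because $x_0\ne x_1$. $\square$

We call $(\bar\tau,\bar u)$, together with $I_\ell$, $\bar q_\ell$ and $\hat w$, a *limit solution*.

**Corollary 2.1.** *For $\varepsilon>0$ every solution of $(P_\varepsilon)$ is a limit solution. For $\varepsilon=0$ the time-optimal control of least $L^2$ norm is one.*

*Proof.* In both cases the given control $\bar u$ is the unique element of least norm among the admissible controls with $E(\bar\tau,u)=0$. Take $\tau_k=\bar\tau$, and choose $q_k$ with $|\nabla\Psi(q_k)|\le\gamma$ for $\gamma=2^{-k}$. By (2.3) this sequence is approximating and $\limsup|u^{q_k}|_{L^2}\le|\bar u|_{L^2}$. The limit in Proposition 2.2 is therefore $\bar u$. $\square$

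The next estimate will serve to reject feasible controls that are not optimal.

**Proposition 2.3.** *There are $C_0,\alpha>0$ such that $J^*\le J(\tau,u^q)+C_0|E(\tau,u^q)|^\alpha$ for all $\tau>0$ and $q\in\mathbb R^n$.*

*Proof.* We use the following properties of globally subanalytic sets, see [DM].

- The class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is closed under Boolean operations, products and projections.
- The fibers in $\mathbb R$ of such a set consist of a uniformly bounded number of points and intervals.
- A globally subanalytic function on $(0,1)$ either vanishes near $0$ or is asymptotic to $c\delta^\alpha$ as $\delta\to0$, with $c\neq0$ and $\alpha\in\mathbb Q$.

Only $\tau\le J^*$ has to be considered. The subsets of $[0,\tau]$ on which $q^Tg_i\ge1$, $q^Tg_i\le-1$ or $|q^Tg_i|<1$ consist of a bounded number of intervals. Their endpoints are globally subanalytic in $(\tau,q)$. The integrals in $E(\tau,u^q)$ and $J(\tau,u^q)$ are polynomials in $q$ and in the values of primitives of $1$, $g_i$, $g_ig_i^T$ at these endpoints. Hence

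$$
\omega(\delta)=\sup\big(\{0\}\cup\{J^*-J(\tau,u^q):\ 0<\tau\le J^*,\ |E(\tau,u^q)|\le\delta\}\big)
$$

is globally subanalytic. By the last assertion of Proposition 2.2, $\omega(\delta)\to0$ as $\delta\to0$. Thus $\omega(\delta)\le C_0\delta^\alpha$ for small $\delta$, with $\alpha>0$. Since $\omega\le J^*$, this holds for all $\delta$ after $C_0$ is increased. $\square$

## 3 A regular Newton system

Fix a limit solution. Its components are of three kinds, and we attach *nodes* to them.

- A component $i\in I_{\ell-1}\setminus I_\ell$ has *level* $\ell$ and switching function $s_i=\bar q_\ell^Tg_i$. Its nodes are the zeros of odd order of $s_i$ in $(0,\bar\tau)$, and also $\bar\tau$ if $s_i(\bar\tau)=0$. They are called *switching nodes*.
- A component $i\in I_L$ is *free* if $\min_{[0,\bar\tau]}|\hat w^Tg_i|<1$. Let $K$ be the sum of the $V_i$ over the free components, let $\bar w=\pi_K\hat w$, and put $\varphi_i(t,w)=(w^Tg_i(t))^2-1$. The nodes are the finitely many zeros of $\varphi_i(\cdot,\bar w)$ in $[0,\bar\tau]$. They are called *contact nodes*.
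- The other components in $I_L$ are *saturated*. They are constant, equal to $\pm1$, and have no nodes.

Node $j$ belongs to a component $i_j$, has position $\bar t_j$, and is a zero of order $r_j$. It is initial, interior or terminal. The interior nodes of component $i$ divide $(0,\bar\tau)$ into arcs. On each arc $\bar u_i$ equals $1$, $-1$ or $-\bar w^Tg_i$, and the arc is labelled $1$, $-1$ or *inactive* accordingly. Only free components have inactive arcs.

The unknown is $z=(y,\tau)$, where $y$ consists of the positions $t_j$ of the interior nodes and of $w\in K$. For initial and terminal nodes we set $t_j=0$ and $t_j=\tau$. Let $Z$ be the closed set of those $z$ for which $\tau\ge0$ and the nodes of each component lie in $[0,\tau]$ in their given order. The limit solution corresponds to an interior point $\bar z$ of $Z$.

For $z\in Z$ let $v_z$ be the control whose $i$-th component equals $1$, $-1$ or $-w^Tg_i$ on each arc, according to the label. Let $u_z=\sigma_1(v_z)$, componentwise. Then $v_{\bar z}=u_{\bar z}=\bar u$, and $z\mapsto u_z\in L^1$ is Lipschitz on bounded subsets of $Z$.

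The projectors $P_\ell=\pi_{K_{\ell-1}}-\pi_{K_\ell}$ have mutually orthogonal ranges, and $P_\ell\bar q_\ell=\bar q_\ell$. Put $\bar q=\sum_\ell\bar q_\ell$, and $h_i=P_\ell g_i$ for $i$ of level $\ell$. Since $g_i-h_i$ lies in the $A$-invariant space $K_\ell$,

$$
s_i=\bar q^Th_i,\qquad \dot h_i=-P_\ell A\,h_i .\tag{3.1}
$$

Let $M(z)$ be the matrix with rows $h_{i_j}^{(\rho)}(t_j)^T$, where $j$ runs through the switching nodes and $0\le\rho<r_j$. Then $M(\bar z)\bar q=0$. Put $d=\dim\ker M(\bar z)$. Let $\Pi(z)$ be the spectral projector of $M(z)^TM(z)$ for its $d$ smallest eigenvalues. Near $\bar z$ these are separated from the others, so $\Pi$ is analytic there. We define

$$
F(z)=\begin{pmatrix}F_1\\F_2\\F_3\end{pmatrix}
=\begin{pmatrix}E(\tau,v_z)\\ M(z)\Pi(z)\\ \big(\partial_t^\rho\varphi_{i_j}(t_j,w)\big)_{j\text{ a contact node},\ 0\le\rho<r_j}\end{pmatrix}.\tag{3.2}
$$

Empty blocks are omitted, and matrices carry the Frobenius norm. The map $F$ is analytic near $\bar z$, and $F(\bar z)=0$. The equation $F_2=0$ says that a $d$-dimensional space of switching functions has zeros of at least the prescribed orders. The multipliers $\bar q_\ell$, which need not be unique, do not occur in it.

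The map $F$ is determined by discrete data: the sets $I_\ell$, the free components, the nodes with their kinds and orders, the labels, and $d$. We call these data the *pattern*.

**Theorem 3.1.** *Let (A) hold, and let $F$ and $\bar z$ belong to a limit solution.*

(i) *The partial derivative $F_y(\bar z)$ is injective.*

(ii) *If $\varepsilon=0$ and $Ax_1+B\check u=0$ for some $\check u$ with $|\check u|_{\ell^\infty}<1$, then $DF(\bar z)$ is injective. This applies in particular to $\varepsilon=0$, $x_1=0$.*

Time invariance enters through the following lemma. For a switching node put $\beta_j=s_{i_j}^{(r_j)}(\bar t_j)\neq0$. In a direction $\delta z$, terminal nodes have $\delta t_j=\delta\tau$.

**Lemma 3.1.** *Let $DF_2(\bar z)\delta z=0$, and let $S$ be a set of switching nodes of level $\ell$. Let $c_j\ne0$, $j\in S$, be such that the sign of $c_j\beta_j$ depends only on $r_j$. If*

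$$
\sum_{j\in S}c_j\,\delta t_j\,h_{i_j}(\bar t_j)=0,\tag{3.3}
$$

*then $\delta t_j=0$ for all $j\in S$.*

*Proof.* Apply the matrix $DF_2(\bar z)\delta z$ to $\bar q=\Pi(\bar z)\bar q$, and put $\delta q=(D\Pi(\bar z)\delta z)\bar q$. This gives $(DM(\bar z)\delta z)\bar q+M(\bar z)\delta q=0$, that is,

$$
\delta q^Th_{i_j}^{(\rho)}(\bar t_j)=-s_{i_j}^{(\rho+1)}(\bar t_j)\,\delta t_j=
\begin{cases}0,&\rho<r_j-1,\\-\beta_j\,\delta t_j,&\rho=r_j-1.\end{cases}\tag{3.4}
$$

Suppose the claim is false, and let $r$ be the least order of a node $j\in S$ with $\delta t_j\ne0$. Multiply (3.3) by $(-P_\ell A)^{r-1}$. By (3.1),

$$
\sum_{j\in S}c_j\,\delta t_j\,h_{i_j}^{(r-1)}(\bar t_j)=0 .
$$

Now take the inner product with $\delta q$. The terms with $r_j<r$ vanish by the choice of $r$, and those with $r_j>r$ vanish by (3.4). What remains is

$$
\sum_{j\in S,\ r_j=r}c_j\beta_j\,\delta t_j^2=0 .
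$$

These terms have one sign and are not all zero, a contradiction. $\square$

*Proof of Theorem 3.1.* At an interior switching node $r_j$ is odd, so

$$
a_j:=\bar u_{i_j}(\bar t_j-)-\bar u_{i_j}(\bar t_j+)=2\operatorname{sign}\beta_j .
$$

Free components are continuous, so $F_1$ has zero derivative at $\bar z$ with respect to the interior contact nodes. Let $DF(\bar z)\delta z=0$. The first block reads

$$
\sum_ja_j\,\delta t_j\,g_{i_j}(\bar t_j)-G\,\delta w+\delta\tau\,e^{-\bar\tau A}\big(Ax_1+B\bar u(\bar\tau-)\big)=0.\tag{3.5}
$$

Here $j$ runs through the interior switching nodes, and

$$
G=\sum_{i\text{ free}}\int_{\{t\in(0,\bar\tau):\,|\bar w^Tg_i|<1\}}g_ig_i^T\,dt .
$$

The range of $G$ lies in $K\subset K_L$. Each domain of integration contains an interval, so $G$ is positive definite on $K$.

(i) Let $\delta\tau=0$. Assume inductively that $\delta t_j=0$ at all switching nodes of level below $\ell$. The projector $P_\ell$ annihilates $G\delta w$ and all $g_i$ with $i\in I_\ell$. Applied to (3.5), it gives (3.3) for the interior nodes of level $\ell$, with $c_j=a_j$. Since $a_j\beta_j>0$, Lemma 3.1 shows that $\delta t_j=0$ at these nodes.

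After all levels are treated, (3.5) becomes $G\delta w=0$, so $\delta w=0$. For a contact node, the row of $F_3$ with $\rho=r_j-1$ now gives $\partial_t^{r_j}\varphi_{i_j}(\bar t_j,\bar w)\,\delta t_j=0$. Hence $\delta z=0$.

(ii) By (i) it suffices to exclude $\delta\tau\neq0$. Suppose that $\delta\tau\ne0$. With $\chi_i=\bar u_i(\bar\tau-)-\check u_i$, the last term of (3.5) is $\delta\tau\sum_i\chi_ig_i(\bar\tau)$.

First let $L\ge1$. Applying $P_1$ we obtain

$$
\sum_{j\text{ interior, level }1}a_j\,\delta t_j\,h_{i_j}(\bar t_j)+\delta\tau\sum_{i\notin I_1}\chi_ih_i(\bar\tau)=0.\tag{3.6}
$$

For $i\notin I_1$ the number $\chi_i$ is nonzero and has the sign of $\bar u_i(\bar\tau-)$. The inner product of (3.6) with $\bar q$ therefore gives $\sum_{i\notin I_1}|\chi_i||s_i(\bar\tau)|=0$. Thus every component $i$ of level 1 has a terminal node $j$.

Just before $\bar\tau$ the function $s_i$ has the sign of $(-1)^{r_j}\beta_j$, so $\chi_i\beta_j$ has the sign $(-1)^{r_j+1}$. The same formula gives the sign of $a_j\beta_j$ at the interior nodes. Lemma 3.1 applies to (3.6) and yields $\delta\tau=0$, a contradiction.

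Now let $L=0$. Then (3.5) shows that $\sum_{i\text{ saturated}}\chi_ig_i(t)\in K$ for $t=\bar\tau$. Since $K$ is $A$-invariant, this holds for all $t$. For $\tau<\bar\tau$ it follows that

$$
E(\tau,\bar u)=-\sum_i\int_\tau^{\bar\tau}g_i\,(\bar u_i-\check u_i)\,dt\in K,
$$

and this vector tends to zero as $\tau\to\bar\tau$. For each free $i$ choose a compact interval of positive length in $(0,\bar\tau)$ on which $|\bar u_i|<1$. The Gramian over these intervals is positive definite on $K$. For $\tau$ close to $\bar\tau$, a uniformly small change of $\bar u$ on them therefore gives an admissible $u$ with $E(\tau,u)=0$. This contradicts time optimality. $\square$

To treat the final time in general, we need to know that the zeros of $F$ near $\bar z$ give admissible controls.

**Lemma 3.2.** *If $z$ is close to $\bar z$ and $F_3(z)=0$, then $v_z$ is admissible.*

*Proof.* Let $i$ be free and let $j$ be one of its nodes. For $w$ near $\bar w$, the derivative $\partial_t^{r_j}\varphi_i(\cdot,w)$ has no zero on a fixed interval around $\bar t_j$. By Taylor's formula at $t_j$ and $F_3(z)=0$, the function $\varphi_i(t,w)$ has there the sign of $\partial_t^{r_j}\varphi_i(\bar t_j,\bar w)(t-t_j)^{r_j}$. On the rest of $[0,\tau]$ it has the sign of $\varphi_i(t,\bar w)$, by continuity. Hence $\varphi_i(\cdot,w)<0$ on the inactive arcs. $\square$

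For an injective matrix $D$ write $D^+=(D^TD)^{-1}D^T$. By Theorem 3.1(i), the vector field

$$
X(z)=\big(-F_y(z)^+F_\tau(z),\,1\big)
$$

is analytic near $\bar z$, and $\ker DF(\bar z)\subset\mathbb RX(\bar z)$. We write $Xf=Df\cdot X$ and $\tilde J(z)=J(\tau,v_z)$. Let $\zeta$ be the integral curve of $X$ with $\zeta(0)=\bar z$. It is analytic, the last coordinate of $\zeta(\xi)$ is $\bar\tau+\xi$, and $(f\circ\zeta)^{(\mu)}(0)=X^\mu f(\bar z)$.

If $F\circ\zeta\equiv0$, then by Lemma 3.2 the controls $v_{\zeta(\xi)}$ are admissible and reach the target. In that case $\tilde J\circ\zeta$ has a minimum at $0$. Thus exactly one of the following cases occurs, and we define a function $R$ accordingly.

- (a) There is a least $\mu\ge1$ with $X^\mu F(\bar z)\ne0$. Put $R=X^{\mu-1}F$.
- (b) $F\circ\zeta\equiv0$, and there is a least $\mu\ge1$ with $X^{\mu+1}\tilde J(\bar z)\ne0$. Put $R=X^\mu\tilde J$.
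- (c) $F\circ\zeta\equiv0$ and $\tilde J\circ\zeta\equiv J^*$. Put $R=\tau-\tau^0$, where $\tau^0$ is the last coordinate of the starting point $z^0$.

With $\hat F=(F,R)$, the Gauss–Newton iteration is

$$
z^{\nu+1}=z^\nu-D\hat F(z^\nu)^+\hat F(z^\nu).\tag{3.7}
$$

In the setting of Theorem 3.1(ii), case (a) holds with $\mu=1$, and (3.7) is the Gauss–Newton method for $F$ itself.

**Theorem 3.2.** *Let (A) hold, and let $\bar z$ and $\hat F$ belong to a limit solution. There is $C_1$ such that, for all $z^0$ close to $\bar z$, the iteration (3.7) is well defined and converges to a point $z^*$, with*

$$
|z^{\nu+1}-z^*|\le C_1|z^\nu-z^*|^2\qquad(\nu\ge0).
$$

*The final time of $z^*$ and the control $u_{z^*}$ solve $(P_\varepsilon)$. In cases (a) and (b) we have $z^*=\bar z$. In case (c) we have $z^*=\zeta(\tau^0-\bar\tau)$.*

*Proof.* In each case the stated point $z^*$ satisfies $\hat F(z^*)=0$ and gives a solution of $(P_\varepsilon)$. Also $z^*\to\bar z$ as $z^0\to\bar z$. Since $XR(\bar z)\ne0$, the matrix $D\hat F(\bar z)$ is injective. On a ball around $\bar z$, the map $D\hat F^+$ is therefore bounded and $D\hat F$ is Lipschitz. Neither depends on $\tau^0$. The claim follows by induction from

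$$
z^{\nu+1}-z^*=D\hat F(z^\nu)^+\big(\hat F(z^*)-\hat F(z^\nu)-D\hat F(z^\nu)(z^*-z^\nu)\big).\qquad\square
$$

By Corollary 2.1, this local result applies to every solution of $(P_\varepsilon)$ with $\varepsilon>0$, whether or not (H1)–(H4) hold.

## 4 Global convergence

The pattern is not known in advance. We *read* it from the output $(\tau,q)$ of a stage at an integer precision $N\ge2$, as follows.

**(R1)** Put $I_0=\{1,\dots,m\}$. For $\ell=1,2,\dots$, stop with $L=\ell-1$ if $|\pi_{K_{\ell-1}}q|\le N$. Otherwise normalize $\pi_{K_{\ell-1}}q$ to a unit vector $q^{(\ell)}$ and put
$$I_\ell=\{i\in I_{\ell-1}:|\pi_{V_i}q^{(\ell)}|\le1/N\}.$$
This must be a proper subset of $I_{\ell-1}$. Declare $i\in I_L$ free if $\min_{[0,\tau]}|q^Tg_i|<1-1/N$, and put $w=\pi_Kq$.

**(R2)** Let $f=(q^{(\ell)})^Tg_i$ for a component of level $\ell$, and $f=\varphi_i(\cdot,w)$ for a free one. Among the local minimizers of $|f|$ on $[0,\tau]$ with $|f|\le1/N$, choose a maximal set with mutual distances at least $1/N$. A chosen point $t$ receives as its order the least $r\in\{1,\dots,N\}$ with $|f^{(r)}(t)|>1/N$. It is initial if $t<1/N$, terminal if $t>\tau-1/N$, and interior otherwise. For a component of level $\ell$, discard initial points and interior points of even order. The remaining points are the nodes. The interior ones, together with $w$ and $\tau$, form $z^0$.

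**(R3)** Let $c$ be the mean value of $q^Tg_i$ on an arc of component $i$. Label the arc inactive if $i$ is free and $|c|<1$. Otherwise label it $-\operatorname{sign}c$.

**(R4)** Let $d$ be the number of eigenvalues of $M(z^0)^TM(z^0)$ not exceeding $1/N$.

**(R5)** Define $R$ as in (a), with the least $\mu\in\{1,\dots,N\}$ such that $|X^\mu F(z^0)|>1/N$. If there is none, use (b) with the least $\mu$ in this range such that $|X^{\mu+1}\tilde J(z^0)|>1/N$. If again there is none, use (c).

The reading *fails* if one of these steps cannot be carried out or the result is not a pattern.

**Algorithm.** The stages of section 2 with $\gamma_k=2^{-k}$ are executed throughout. Each iteration advances them by one damped step or to the next grid point. Alongside, perform the following rounds for $\kappa=2,3,\dots$

1. Wait until a new stage is completed, and store its output $(\tau,q)$.
2. For $N=2,\dots,\kappa$ in turn, read $\hat F$ and $z^0$ from $(\tau,q)$ and start a *run* of (3.7), with one step per iteration. Pass to the next $N$ when the reading fails or the run is rejected.

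Put $\Delta_\nu=|z^{\nu+1}-z^\nu|$ and $u^\nu=u_{z^\nu}$, and let $k$ be the latest completed stage. A run is *rejected* at step $\nu$ if the step is undefined, if it leaves $Z$, or if one of the following inequalities is violated:

$$
\Delta_\nu\le\min\{\tfrac12\Delta_{\nu-1},\ \kappa\Delta_{\nu-1}^2\}\qquad(\nu\ge1),\tag{4.1}
$$

$$
|E(\tau^\nu,u^\nu)|\le\kappa\Delta_\nu,\tag{4.2}
$$

$$
J(\tau^\nu,u^\nu)\le J_k+\kappa e_k^{1/\kappa}+\kappa\Delta_\nu .\tag{4.3}
$$

Only one run is active at a time, so an iteration contains at most one step (2.2) and one step (3.7). The algorithm uses none of the constants from the preceding results.

**Theorem 4.1.** *Let $\varepsilon\ge0$ and let (A) hold. For every choice of initial vectors, the algorithm reaches after finitely many iterations a run that is never rejected. This run converges q-quadratically to a point $z^\infty$, and $(\tau^\infty,u_{z^\infty})$ is a global solution of $(P_\varepsilon)$. In particular, there are $C>0$ and $\theta\in(0,1)$ with*

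$$
|\tau^\nu-\tau^\infty|+|u^\nu-u_{z^\infty}|_{L^1}\le C\,\theta^{2^\nu}.
$$

The corresponding states then converge uniformly on bounded intervals at the same rate. The proof uses the following identification property.

**Lemma 4.1.** *Consider a subsequence as in Proposition 2.2. There is $N$ such that, for all large $k$ in the subsequence, reading $(\tau_k,q_k)$ at precision $N$ gives the pattern and the function $R$ of the limit solution. Moreover $z^0\to\bar z$.*

*Proof.* We impose finitely many lower bounds on $N$, all depending only on the limit solution, and then let $k\to\infty$.

For (R1), take $N>|\hat w|$. Let $1/N$ be smaller than every nonzero $|\pi_{V_i}\bar q_\ell|$, and smaller than $1-\min_{[0,\bar\tau]}|\hat w^Tg_i|$ for every free $i$. By induction on $\ell$, the sets $I_\ell$ and the free components are then correct for large $k$. Also $q^{(\ell)}\to\bar q_\ell$ and $w\to\bar w$.

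In (R2), the function $f$ converges with all derivatives, locally uniformly, to $\bar f=s_i$ or $\bar f=\varphi_i(\cdot,\bar w)$. This limit is analytic and not identically zero. Hence $|\bar f|$ takes finitely many values at the critical points of $\bar f$ in $[0,\bar\tau]$ and at the two endpoints. Let $1/N$ be smaller than the nonzero ones among these values.

A local minimizer of $|f|$ is an endpoint or a zero of $f$ or $f'$. It follows that the minimizers with $|f|\le1/N$ accumulate only at zeros of $\bar f$. Conversely, let $\bar t\in[0,\bar\tau]$ be a zero of $\bar f$. Minimizing $|f|$ over the part of $[0,\tau_k]$ in a small fixed interval around $\bar t$ gives such local minimizers converging to $\bar t$.

Let $3/N$ be smaller than the distance between any two distinct points among $0$, $\bar\tau$ and the zeros. For large $k$, exactly one point is then chosen for each zero. It converges to that zero and is classified correctly. Its order is correct if, at each zero $\bar t$ of order $r$, we have $N\ge r$ and $|\bar f^{(r)}(\bar t)|>1/N$. Thus the nodes are correct and $z^0\to\bar z$.

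For (R3), note that $s_i$ has one sign almost everywhere on each arc, so its mean is nonzero. Also $q^Tg_i$ is a positive multiple of $(q^{(\ell)})^Tg_i$ for $i$ of level $\ell$. On an open arc of a free component, $\bar w^Tg_i$ stays in one of $(-\infty,-1)$, $(-1,1)$, $(1,\infty)$, and so does its mean. For a saturated component the mean of $\hat w^Tg_i$ has modulus at least one. By continuity the labels are eventually correct.

For (R4), let $1/N$ be smaller than the positive eigenvalues of $M(\bar z)^TM(\bar z)$. The map $F$ is then correct for large $k$, and the finitely many numbers tested in (R5) converge to their values at $\bar z$. In cases (a) and (b), take $N\ge\mu$ and $1/N$ smaller than the modulus of the derivative that defines $\mu$. In case (c) all these numbers tend to zero. $\square$

*Proof of Theorem 4.1.* Suppose that every run is rejected. Then there are infinitely many rounds, and by Proposition 2.1 their stored pairs form an approximating sequence. Pass to a subsequence of rounds as in Proposition 2.2, and take $N$ from Lemma 4.1. For large $\kappa$ in this subsequence, the run with precision $N$ is the iteration of Theorem 3.2, and its starting point tends to $\bar z$ as $\kappa\to\infty$.

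Put $\eta_\nu=|z^\nu-z^*|$. For large $\kappa$ the run stays in $Z$, and $\eta_{\nu+1}\le C_1\eta_\nu^2\le\eta_\nu/8$ for all $\nu$. Hence $\frac78\eta_\nu\le\Delta_\nu\le\frac98\eta_\nu$. This gives $\Delta_\nu\le\frac12\Delta_{\nu-1}$ and $\Delta_\nu\le2C_1\Delta_{\nu-1}^2$.

Since $z^*$ gives a solution, (2.1) and the Lipschitz continuity of $z\mapsto u_z$ imply

$$
|E(\tau^\nu,u^\nu)|\le C_2\Delta_\nu,\qquad J(\tau^\nu,u^\nu)\le J^*+C_2\Delta_\nu ,
$$

with $C_2$ independent of $\kappa$. By Proposition 2.3, $J^*\le J_k+C_0e_k^\alpha$. In round $\kappa$ we have $k\ge\kappa-1$, so $e_k\le1$ for large $\kappa$. If in addition $\kappa\ge\max\{2C_1,C_2,C_0,1/\alpha\}$, then (4.1)–(4.3) hold for all $\nu$. This run is never rejected, a contradiction.

Now consider the run that is never rejected. It need not be the one just described, so we use only (4.1)–(4.3). By (4.1) it converges to some $z^\infty\in Z$, and $|z^\nu-z^\infty|\le2\Delta_\nu$. Once $\kappa\Delta_\nu\le\frac14$,

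$$
\Delta_\nu\le|z^\nu-z^\infty|+2\Delta_{\nu+1}\le|z^\nu-z^\infty|+\tfrac12\Delta_\nu .
$$

Consequently

$$
|z^{\nu+1}-z^\infty|\le2\kappa\Delta_\nu^2\le8\kappa|z^\nu-z^\infty|^2 .
$$

The stated error bound follows from the Lipschitz continuity of $z\mapsto u_z$.

The control $u_{z^\infty}$ is admissible by definition, and (4.2) gives $E(\tau^\infty,u_{z^\infty})=0$. During the run $\kappa$ is fixed while $k\to\infty$. Therefore (4.3) gives $J(\tau^\infty,u_{z^\infty})\le\limsup J_k\le J^*$. $\square$

## 5 Examples

**Example 5.1.** The usual shooting system can be singular even for a normal, strictly transversal problem with a unique multiplier direction. Let $\varepsilon=0$, $x_1=0$, and

$$
A=\begin{pmatrix}\Omega&0\\0&3\Omega\end{pmatrix},\quad
\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad
b_1=(0,-3,0,1)^T,\quad b_2=(1,0,1,0)^T .
$$

For $q=(1,0,1,0)^T$ we have $q^Tg_1=4\sin^3t$ and $q^Tg_2=2\cos t\cos2t$. Put $\bar\tau=13\pi/6$, $\bar u_i=-\operatorname{sign}(q^Tg_i)$ and $x_0=-\sum_i\int_0^{\bar\tau}g_i\bar u_i$. For $\tau\le\bar\tau$ and admissible $u$,

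$$
q^TE(\tau,u)\ge\sum_i\int_\tau^{\bar\tau}|q^Tg_i|\,dt,
$$

with equality only if $u=\bar u$ on $(0,\tau)$. So $(\bar\tau,\bar u)$ is the unique solution.

For any multiplier, the second switching function is a cubic form in $(\cos t,\sin t)$ that vanishes at $\pi/4$, $\pi/2$ and $3\pi/4$. Since $(A,b_2)$ is controllable, the multiplier is a multiple of $q$.

The first component has nodes of order three at $t_1=\pi$ and $t_2=2\pi$. They contribute $2b_1(\delta t_1+\delta t_2)$ to (3.5), and nothing to the linearized switching conditions $q^Tg_1(t_j)=0$. The shooting Jacobian thus annihilates the direction $\delta t_1=1$, $\delta t_2=-1$. For the system (3.2), equation (3.4) with $\rho=2$ and the identity $g_1(t+\pi)=-g_1(t)$ force $\delta t_1=\delta t_2$. This direction is therefore excluded, in agreement with Theorem 3.1(ii).

**Example 5.2.** Steer $\dot\xi_1=\xi_2$, $\dot\xi_2=u$, $\dot\xi_3=\xi_3$ from $(-1,0,1)$ to $(0,0,e^2)$. The last equation forces $\tau=2$. The first two then give $\int_0^2(1-t)u\,dt=1$, so the only feasible control is $\operatorname{sign}(1-t)$. It is discontinuous. Hence the regularized optimality system of [IK] has no solution for any $\varepsilon>0$.

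Theorem 4.1 nevertheless applies. There is one node, $F_2$ vanishes identically, and

$$
F_1(t_1,\tau)=\big(\tfrac12\tau^2-t_1^2-1,\ \ 2t_1-\tau,\ \ 1-e^{2-\tau}\big)^T
$$

has an injective Jacobian at its zero $(1,2)$.

**Example 5.3.** Theorem 3.1(i) has no direct analogue for time-dependent coefficients. Consider $\dot x=g(t)u$ on $[0,4]$, with $g=(s,\dot s,1)^T$ and $s(t)=((t-2)^2-1)^3$. Take as target the endpoint of the control $-\operatorname{sign}s$, and form (3.2) with $h=g$. There are nodes of order three at $1$ and $3$, and $d=1$.

Shift both nodes by $\xi$. The two jumps have opposite signs and $g(1)=g(3)$, so $F_1=O(\xi^2)$. Also $M(z)(1,-\xi,0)^T=O(\xi^2)$. Since $|F_2|$ is the smallest singular value of $M(z)$, we get $F_2=O(\xi^2)$. Hence $F_y$ is not injective.
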